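# Debiased averaged SGD with missing values: counterexamples and a short proof of the corrected rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sportisse, Boyer, Dieuleveut and Josse (2020) state that debiased averaged stochastic gradient descent solves least squares with missing covariates at rate $\mathcal O(1/n)$, however ill-conditioned the design. This theorem cannot be proved at full strength, because it is false. Under its hypotheses, the expected risk can grow exponentially in dimension two, and no other estimator satisfies the bound either. We give a short, self-contained proof of a corrected theorem involving one collinearity constant $\kappa$. It yields the original inequality, with the original constants and step sizes, under an explicit bound on $\kappa$. Without control of $\kappa$, the worst-case rate in logarithmic dimension is $n^{-1/2}$, up to logarithmic factors.

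## 1 Introduction

For least squares with complete data, averaged stochastic gradient descent (SGD) with a constant step has excess risk $\mathcal O(1/n)$, whatever the smallest eigenvalue of the covariance [1]. When covariates are missing at random, one can replace them by zeros and reweight the gradient to remove its bias. The question is whether the fast rate survives the reweighting.

**Context.** The data follow the model
$$y_k=X_k^T\beta^\star+\epsilon_k,\qquad k\ge1, \tag{1}$$
and only a random subset of the coordinates of $X_k\in\mathbb R^d$ is revealed. The main theorem of Sportisse et al. [9, Theorem 4], recalled as (C) below, answers the question positively for every bounded design. Its proof expands the noise covariance into many matrix terms, bounds them one by one, and invokes [1, Theorem 1]. Two of the lemmas in that proof are incorrect (Section S1).

**Related works.** The debiased gradient is due to Ma and Needell [7], in the spirit of Loh and Wainwright [6]. Averaging and heterogeneous missingness were added in [9]. We know of no earlier correction of [9].

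With complete data, Bach and Moulines [1] proceed by an expansion in powers of the step size. Jain et al. [3] give a shorter argument, which constructs the stationary covariance and bounds it by inverting operators on matrices. Our averaging lemma combines known ideas: the telescoping bias bound of [1], the summation of correlations of [3], and an induction on the covariance of the kind used by Ge et al. [2].

On the negative side, Lakshminarayanan and Szepesvári [5] show that bounded data do not guarantee a uniform stable step for general linear stochastic approximation. Our first counterexample exhibits this phenomenon for the debiased gradient. Wang et al. [10] prove estimation lower bounds with missing covariates that exploit the rarity of complete rows. Our second counterexample has the geometry used for classification by Kou, Wang and Meka [4, Remark 5.2], namely inputs concentrated near a hyperplane and two opposite targets normal to it.

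**Contributions.**

- We prove a corrected $1/n$ bound for every design allowed in [9] (Theorem 4). One coordinatewise identity replaces the matrix expansion. The proof uses no co-coercivity, no stationary covariance and no external convergence theorem.
- We recover (C) as stated when the covariates are not too collinear (Corollary 5).
- We disprove (C) in general, first for the algorithm (Proposition 6) and then for all estimators (Theorem 7).
- Under the hypotheses of [9] alone, we prove a rate $n^{-1/2}$ that is free of $\kappa$ (Proposition 8).

## 2 Problem setting

We use the model of [9]. The pairs $(X_k,\epsilon_k)$ are i.i.d., with $\|X_k\|\le\gamma$ almost surely, and $H=\mathbb E[X_kX_k^T]$ is invertible. The noise $\epsilon_k$ is centered, independent of $X_k$, and has variance $\sigma^2$. Writing $\|u\|_H^2=u^THu$, the risk $R(\beta)=\frac12\mathbb E(X_k^T\beta-y_k)^2$ satisfies
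$$R(\beta)-R(\beta^\star)=\tfrac12\|\beta-\beta^\star\|_H^2 .$$

The masks $D_k=(\delta_{kj})_{j\le d}$ have independent entries $\delta_{kj}\sim\mathcal B(p_j)$, with $p_j>0$, and are independent of the data. One observes $D_k$, $y_k$ and the entrywise product $\tilde X_k=D_k\odot X_k$. Set
$$P=\mathrm{diag}(p_1,\dots,p_d),\qquad p_m=\min_jp_j,\qquad q_j=\frac1{p_j}-1,\qquad q=\frac1{p_m}-1 .$$
The symbol $\preccurlyeq$ denotes the semidefinite order, and $\mathrm{diag}(M)$ is the diagonal part of a matrix $M$. When discussing a single observation we drop the index $k$, and subscripts denote coordinates.

Let $Z=P^{-1}\tilde X$. Given $X$, the coordinates $Z_j$ are independent, with mean $X_j$ and variance $q_jX_j^2$. Hence
$$\tilde H:=\mathbb E[ZZ^T]=H+(P^{-1}-I)\,\mathrm{diag}(H).$$
The *collinearity constant* $\kappa$ is the smallest number such that
$$\tilde H\preccurlyeq\kappa H. \tag{2}$$

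## 3 Averaged SGD with debiased gradients

The algorithm of [9] starts from $\beta_0=0$, although our upper bounds allow any deterministic $\beta_0$. With
$$A_k=Z_kZ_k^T-(I-P)\,\mathrm{diag}(Z_kZ_k^T),$$
it computes
$$\beta_k=\beta_{k-1}-\alpha\,(A_k\beta_{k-1}-y_kZ_k),\qquad \bar\beta_k=\frac1{k+1}\sum_{i=0}^k\beta_i. \tag{3}$$
The error $\eta_k=\beta_k-\beta^\star$ therefore obeys
$$\eta_k=(I-\alpha A_k)\eta_{k-1}+\alpha\xi_k,\qquad \xi_k:=y_kZ_k-A_k\beta^\star. \tag{4}$$

Our analysis rests on the fact that each coordinate of $Au$ is a product of two conditionally independent factors.

**Lemma 1.** *Let $u\in\mathbb R^d$, $T_j=\sum_{l\ne j}Z_lu_l$ and $N=A-XZ^T$. Then*
$$(Au)_j=Z_j\,(X_ju_j+T_j),\qquad (Nu)_j=(Z_j-X_j)\,T_j,\qquad \xi=\epsilon Z-N^T\beta^\star. \tag{5}$$
*In particular, $\mathbb EA=H$ and $\mathbb E\xi=0$.*

The proof is in Section S2.1.

## 4 Theoretical results

Theorem 4 of [9] asserts that, for all $0<\alpha\le 1/(2L)$ and $k\ge1$,
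$$\mathbb E[R(\bar\beta_k)-R(\beta^\star)]\le\frac1{2k}\left(\frac{\sqrt{c(\beta^\star)d}}{1-\sqrt{\alpha L}}+\frac{\|\beta_0-\beta^\star\|}{\sqrt\alpha}\right)^2, \tag{C}$$
where
$$L=\frac{\gamma^2}{p_m^2},\qquad c(\beta^\star)=\frac{\sigma^2}{p_m^2}+\frac{(2+5p_m)(1-p_m)}{p_m^3}\,\gamma^2\|\beta^\star\|^2 .$$
In [9], $L$ is the supremum of the Lipschitz bounds $\|\tilde X_k\|^2/p_m^2$. This is the value above when $\gamma$ is the least almost sure bound on $\|X_k\|$. Our counterexamples also apply if $L$ is read as the optimal Lipschitz constant, which is no larger.

### 4.1 Technical results

We need one lemma about a single observation and one about linear recursions.

**Lemma 2.** *We have*
$$\mathbb E[A^2]\preccurlyeq\frac{\gamma^2}{p_m}\tilde H,\qquad \mathbb E[\xi\xi^T]\preccurlyeq\sigma^2\tilde H+2\gamma^2\|\beta^\star\|^2\Big(\frac{\tilde H}{p_m}-H\Big).$$

**Lemma 3.** *Let $(A_k,\xi_k)$ be any i.i.d. sequence with $A_k$ symmetric and*
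$$\mathbb EA_k=H,\qquad \mathbb E\xi_k=0,\qquad \mathbb E[A_k^2]\preccurlyeq\Lambda H,\qquad \mathbb E[\xi_k\xi_k^T]\preccurlyeq cH .$$
*Let $\eta_k=(I-\alpha A_k)\eta_{k-1}+\alpha\xi_k$, with $\eta_0$ deterministic and $0<\alpha\le1/\Lambda$. Then for all $n\ge1$,*
$$\mathbb E\Big\|\frac1n\sum_{i=0}^{n-1}\eta_i\Big\|_H^2\le\frac1{n(2-\alpha\Lambda)}\left(\sqrt{2cd}+\frac{\|\eta_0\|}{\sqrt\alpha}\right)^2 .$$

The proofs are in Sections S2.2 and S2.3. Lemma 3 allows $A_k$ to be indefinite, as it may be here.

### 4.2 Convergence results

**Theorem 4 (Streaming setting, corrected).** *Define*
$$L_\kappa=\frac{\kappa\gamma^2}{p_m},\qquad c_\kappa=\kappa\sigma^2+2\Big(\frac\kappa{p_m}-1\Big)\gamma^2\|\beta^\star\|^2 .$$
*For all $0<\alpha\le1/L_\kappa$ and $k\ge0$,*
$$\mathbb E[R(\bar\beta_k)-R(\beta^\star)]\le\frac1{2(k+1)(2-\alpha L_\kappa)}\left(\sqrt{2c_\kappa d}+\frac{\|\beta_0-\beta^\star\|}{\sqrt\alpha}\right)^2 .$$

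*Proof.* By Lemmas 1 and 2 and inequality (2), Lemma 3 applies to (4) with $\Lambda=L_\kappa$, $c=c_\kappa$ and $n=k+1$. ∎

**Corollary 5.** *If $\kappa\le\min(p_m^{-2},\,2/p_m)$, then (C) holds for all $0<\alpha\le1/(2L)$ and $k\ge1$.*

*Proof.* Since $\kappa\le2/p_m$, we have $\alpha L_\kappa\le2\alpha L\le1$. Thus Theorem 4 applies, and
$$\frac1{2-\alpha L_\kappa}\le1,\qquad \frac2{2-\alpha L_\kappa}\le\frac1{1-\alpha L}\le\frac1{(1-\sqrt{\alpha L})^2}.$$
Since $\kappa\le p_m^{-2}$, we also have $c_\kappa\le c(\beta^\star)$, because
$$2(1-p_m^3)=(1-p_m)(2+2p_m+2p_m^2)\le(1-p_m)(2+5p_m).\qquad ∎$$

**Additional comments.**

- Let $\rho$ be the smallest eigenvalue of $\mathrm{diag}(H)^{-1/2}H\,\mathrm{diag}(H)^{-1/2}$, which is the correlation matrix when $X$ is centered. Then $\kappa\le1+q/\rho$. If $\rho\ge1/2$, this gives $\kappa\le2/p_m-1\le p_m^{-2}$, so (C) holds for all missingness probabilities.
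- With complete data, $\kappa=1$ for every design, $L_\kappa=\gamma^2$ and $c_\kappa=\sigma^2$.
- Lemma 3 also gives (C) on every instance where the conclusions of [9, Lemmas 2 and 3] are true. They state that $\mathbb E[\xi\xi^T]\preccurlyeq c(\beta^\star)H$ and $0\preccurlyeq A\preccurlyeq LI$, and the latter implies $\mathbb E[A^2]\preccurlyeq LH$.

### 4.3 What about arbitrary designs?

No constant step chosen from $\gamma$ and $P$ alone is stable for all designs.

**Proposition 6 (Divergence).** *Let $0<\alpha\le1$, $d=2$, $p_1=p_2=1/2$, $\beta_0=\beta^\star=0$ and $\sigma^2=1$. Let the coordinates of $X$ be uniform signs that disagree with probability $\alpha/8$. Then $H$ is invertible and, for all $k\ge1$,*
$$\mathbb E[R(\bar\beta_k)-R(\beta^\star)]\ge\frac{\alpha^3(1+\alpha^2)^{k-1}}{8(k+1)^2}.$$

Here $\gamma^2=2$ and $L=8$. At the recommended step $\alpha=1/16$, (C) would bound the excess risk by $47/k$, whereas it tends to infinity. In this example $\kappa=1+4/\alpha$, so $\alpha L_\kappa=16+4\alpha\le20$. The step condition of Theorem 4 therefore cannot be relaxed by more than a numerical factor.

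Changing the algorithm does not restore (C).

**Theorem 7 (All estimators).** *Let $p_1=\dots=p_d=p\in(0,1)$, $d\ge2$ and $n\ge1$, with $16dn\le p^{-2d}$. Let $\epsilon\sim\mathcal N(0,1)$. There is a law of $X$, with $\|X\|^2\le2$ and $H$ invertible, such that every estimator $\hat\beta$ based on $n$ incomplete observations satisfies*
$$\max_{\beta^\star\in\{\mathbf 1_d,-\mathbf 1_d\}}\mathbb E[R(\hat\beta)-R(\beta^\star)]\ge\frac1{16\sqrt{dn}},$$
*even if it knows that law. For this law, $\kappa\le1+12q\sqrt{dn}$.*

Fix any $p<1$ and take $d=\lceil\log n/\log(1/p)\rceil$. The hypotheses hold for large $n$, and the lower bound has order $(n\log n)^{-1/2}$. The right side of (C), with $k=n$ and $\alpha=p^2/4$, is $\mathcal O(\log^2n/n)$. So (C) fails at every positive rate of missingness.

### 4.4 On the impact of collinearity

**A factor $\kappa$ is necessary.** In the last example $\kappa=\mathcal O(\sqrt{n\log n})$. For fixed $p$, $\gamma$ and $\sigma$ as in that example, no estimator can therefore satisfy a bound $\kappa^a\,\mathrm{poly}(d,\|\beta^\star\|)/n$ with $a<1$. Theorem 4 with $\alpha=1/L_\kappa$ attains $a=1$.

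**A rate without $\kappa$.** The classical choice of a step of order $n^{-1/2}$ [8] works for every design.

**Proposition 8.** *For $n\ge1$ and $\alpha=p_m/(2\gamma^2\sqrt n)$,*
$$\mathbb E[R(\bar\beta_{n-1})-R(\beta^\star)]\le\frac1{\sqrt n}\left(\sigma^2+\frac{\gamma^2}{p_m}\big(\|\beta_0-\beta^\star\|^2+2\|\beta^\star\|^2\big)\right).$$

On the example above this is $\mathcal O(\log n/\sqrt n)$, which matches Theorem 7 up to logarithmic factors. Propositions 6 and 8 and Theorem 7 are proved in Section S3.

## 5 Discussion

Debiased averaged SGD does converge at rate $1/n$, and the proof needs only the factorization (5) and a one-step contraction. However, both the admissible step and the constant depend on collinearity, because masking injects noise into directions where the risk is almost flat. We have not determined the optimal joint dependence on $\kappa$, $d$ and $p_m$. Choosing the step from the data when $\kappa$ is unknown is another natural question.

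## S1 Discussion on the paper of Sportisse et al. [9]

We use the numbering of the arXiv version.

**The noise bound.** The proof of [9, Lemma 2] uses $\tilde X\tilde X^T\preccurlyeq XX^T$. For $X=(1,1)$, $D=(1,0)$ and the test vector $(1,-1)$, this reads $1\le0$. The derivation lowers the off-diagonal coefficients of a quadratic form, which need not lower its value.

The conclusion of that lemma fails as well. When $\beta^\star=0$ we have $\mathbb E[\xi\xi^T]=\sigma^2\tilde H$. For $\sigma>0$, its third item is then equivalent to $\kappa\le p_m^{-2}$, whereas $\kappa$ is unbounded over the designs of Proposition 6. For $p_m\ge1/2$, the condition $\kappa\le p_m^{-2}$ is exactly the hypothesis of Corollary 5.

**Co-coercivity.** The co-coercivity claimed in [9, Lemma 3] requires $A\succcurlyeq0$. For $X=D=(1,1)$ and $p_1=p_2=1/2$,
$$A=\begin{pmatrix}2&4\\4&2\end{pmatrix},$$
which has the eigenvalue $-2$.

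## S2 Proofs of technical lemmas

We write $\mathbb E_D$ for expectation over the mask alone, and $\mathcal F_k$ for the $\sigma$-field generated by the first $k$ steps.

### S2.1 Proof of Lemma 1

We have $A_{jl}=Z_jZ_l$ for $l\ne j$, and $A_{jj}=p_jZ_j^2=Z_jX_j$. This gives the first identity. Subtracting $X_jZ^Tu=X_j(Z_ju_j+T_j)$ gives the second. The third follows from (1) and $N^T=A-ZX^T$.

Given $X$, the variables $Z_j-X_j$ and $T_j$ are independent and the first is centered. So $\mathbb E_DN=0$, which gives $\mathbb E_DA=XX^T$ and $\mathbb E\xi=0$. ∎

### S2.2 Proof of Lemma 2

Fix $u$, and put $a_j=X_ju_j$, $s=\sum_ja_j$ and $v=\sum_jq_ja_j^2$. Then $\mathbb E[s^2]=u^THu$ and $\mathbb E[s^2+v]=u^T\tilde Hu$.

Given $X$, the variable $T_j$ is independent of $Z_j$, with mean $s-a_j$ and variance at most $v$. By (5),
$$\mathbb E_D(Au)_j^2\le X_j^2\,\frac{s^2+v}{p_m}.$$
Using also $q_j(s-a_j)^2\le2qs^2+2v$ and $1+q=1/p_m$,
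$$\mathbb E_D(Nu)_j^2\le q_jX_j^2\big((s-a_j)^2+v\big)\le X_j^2\,(2qs^2+2v+qv)\le2X_j^2\Big(\frac{s^2+v}{p_m}-s^2\Big).$$

Sum both bounds over $j$, use $\|X\|\le\gamma$, and take expectations. The first claim follows from $u^TA^2u=\|Au\|^2$. The second follows because $\epsilon$ is centered and independent of $(X,D)$, so that
$$\mathbb E(u^T\xi)^2=\sigma^2u^T\tilde Hu+\mathbb E(\beta^{\star T}Nu)^2\le\sigma^2u^T\tilde Hu+\|\beta^\star\|^2\,\mathbb E\|Nu\|^2.\qquad ∎$$

### S2.3 Proof of Lemma 3

Let $B_k=I-\alpha A_k$ and $\theta=2-\alpha\Lambda\ge1$. Expanding the square gives
$$0\preccurlyeq\mathbb E[B_k^2]\preccurlyeq I-\alpha\theta H. \tag{6}$$
In particular $I-\alpha H\succcurlyeq0$. Split $\eta_k=b_k+z_k$, where
$$b_0=\eta_0,\quad b_k=B_kb_{k-1},\qquad z_0=0,\quad z_k=B_kz_{k-1}+\alpha\xi_k .$$

**Bound on the bias.** By (6), $\alpha\theta\,\mathbb E\|b_i\|_H^2\le\mathbb E\|b_i\|^2-\mathbb E\|b_{i+1}\|^2$. The Cauchy–Schwarz inequality and telescoping give
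$$\mathbb E\Big\|\sum_{i<n}b_i\Big\|_H^2\le n\sum_{i<n}\mathbb E\|b_i\|_H^2\le\frac{n\|\eta_0\|^2}{\alpha\theta}.$$

**Bound on the variance.** We claim that $C_k:=\mathbb E[z_kz_k^T]\preccurlyeq\frac{\alpha c}\theta I$. This holds for $k=0$. Since $z_{k-1}$ is centered and independent of $(B_k,\xi_k)$, the cross terms vanish, and induction with (6) gives
$$C_k=\mathbb E[B_kC_{k-1}B_k]+\alpha^2\mathbb E[\xi_k\xi_k^T]\preccurlyeq\frac{\alpha c}\theta(I-\alpha\theta H)+\alpha^2cH=\frac{\alpha c}\theta I .$$
Next, $\mathbb E[z_{i+t}\mid\mathcal F_i]=(I-\alpha H)^tz_i$, and for every $m\ge1$,
$$\alpha H\sum_{t<m}(I-\alpha H)^t=I-(I-\alpha H)^m\preccurlyeq I .$$
Expanding the square and counting the diagonal terms twice,
$$\mathbb E\Big\|\sum_{i<n}z_i\Big\|_H^2\le2\sum_{i<n}\mathbb E\Big[z_i^TH\sum_{t<n-i}(I-\alpha H)^tz_i\Big]\le\frac2\alpha\sum_{i<n}\operatorname{tr}C_i\le\frac{2ncd}\theta .$$

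Combine the two bounds by the triangle inequality in $L^2$ and divide by $n^2$. ∎

## S3 Add-on to Section 4: proofs for arbitrary designs

### S3.1 Proof of Proposition 6

Put $\mu=\alpha/4$ and $w=(1,-1)/\sqrt2$. Then
$$H=\begin{pmatrix}1&1-\mu\\1-\mu&1\end{pmatrix},\qquad Hw=\mu w,\qquad \mathbb E[\xi\xi^T]=\tilde H=H+I .$$
The eigenvalues of $H$ are $\mu$ and $2-\mu$.

The variable $w^TAw=\delta_1+\delta_2-4\delta_1\delta_2X_1X_2$ has mean $\mu$. It equals $1$ with probability $1/2$, and has absolute value at least $2$ with probability $1/4$. Hence, with $B=I-\alpha A$,
$$\mathbb E(w^TBw)^2\ge1-2\alpha\mu+\tfrac32\alpha^2=1+\alpha^2 .$$

Let $C_k=\mathbb E[\beta_k\beta_k^T]$ and $x_k=w^TC_kw$. The model is invariant under exchange of the two coordinates. So $w$ is an eigenvector of $C_k$, and $C_k\succcurlyeq x_kww^T$. The iterates are centered, so (4) gives
$$x_k=\mathbb E[w^TBC_{k-1}Bw]+\alpha^2w^T\tilde Hw\ge(1+\alpha^2)x_{k-1}+\alpha^2 .$$
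It follows that $x_k+1\ge(1+\alpha^2)^k$ and $x_k-x_{k-1}\ge\alpha^2(1+\alpha^2)^{k-1}$.

Given $\mathcal F_{k-1}$, the only random term of $(k+1)w^T\bar\beta_k$ is $w^T\beta_k$, whose conditional mean is $(1-\alpha\mu)w^T\beta_{k-1}$. Therefore
$$(k+1)^2\,\mathbb E(w^T\bar\beta_k)^2\ge\mathbb E\operatorname{Var}(w^T\beta_k\mid\mathcal F_{k-1})=x_k-(1-\alpha\mu)^2x_{k-1}\ge\alpha^2(1+\alpha^2)^{k-1}.$$
We conclude with $R(\beta)-R(0)\ge\frac\mu2(w^T\beta)^2$. ∎

### S3.2 Proof of Theorem 7

We use Le Cam's two-point method. For densities $f$ and $g$, write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Recall that the total variation distance is at most $h$, and that $h^2$ is subadditive over product measures.

**The design.** Let $\mu=1/(4\sqrt{dn})$, so that $p^d\le\mu\le1/4$, and let $m=(1-\mu)/d\ge1/(2d)$. With $(e_j)$ the canonical basis, take $X=e_1$ with probability $\mu$, and $X=e_1-e_j$ with probability $m$ for each $j=1,\dots,d$. Then
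$$u^THu=\mu u_1^2+m\sum_j(u_1-u_j)^2, \tag{7}$$
so $H$ is invertible. Using $u_j^2\le2u_1^2+2(u_1-u_j)^2$,
$$u^T\mathrm{diag}(H)u\le u_1^2+m\sum_{j\ge2}u_j^2\le3u_1^2+2m\sum_j(u_1-u_j)^2\le\frac3\mu\,u^THu .$$
Thus $\kappa\le1+3q/\mu=1+12q\sqrt{dn}$.

**Distance between the two models.** For $\beta^\star=\pm\mathbf 1_d$, the response is $\epsilon\pm1$ if $X=e_1$, and $\epsilon$ otherwise. Given the mask $D$, the two laws of $(\tilde X,y)$ therefore differ only on $\{\tilde X=D\odot e_1\}$. On that set their densities in $y$ are
$$f_\pm(y)=m_D\,\varphi(y)+\mu\,\varphi(y\mp1),$$
where $\varphi$ is the standard normal density and $m_D=m\cdot\#\{j:\delta_j=0\}$. Indeed, $e_1-e_j$ and $e_1$ agree after masking exactly when $\delta_j=0$.

If some coordinate is missing, then $m_D\ge1/(2d)$. Using $\int\varphi(y-a)\varphi(y-b)/\varphi(y)\,dy=e^{ab}$,
$$\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\int\frac{(f_+-f_-)^2}{4m_D\varphi}=\frac{\mu^2(e-e^{-1})}{2m_D}\le3d\mu^2 .$$
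If no coordinate is missing, which has probability $p^d\le\mu$, the integral on the left is at most $2\mu$. For one observation we obtain
$$h^2\le3d\mu^2+2\mu^2\le4d\mu^2=\frac1{4n}.$$
The laws $\mathbb P_\pm$ of the $n$ observations are thus within total variation distance $1/2$.

**Conclusion.** By (7), the two excess risks are at least $\frac\mu2(t\mp1)^2$, where $t$ is the first coordinate of $\hat\beta$. Since $(t-1)^2+(t+1)^2\ge2$, their expectations sum to at least
$$\mu\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac\mu2 .$$
One of them is therefore at least $\mu/4=1/(16\sqrt{dn})$. ∎

### S3.3 Proof of Proposition 8

Let $\ell=\gamma^2/p_m$ and $V=\sigma^2/\ell+2\|\beta^\star\|^2$. Since $\operatorname{tr}\tilde H\le\ell$, Lemma 2 gives $\mathbb E[A^2]\preccurlyeq\ell^2I$ and $\mathbb E\|\xi\|^2\le\ell^2V$.

Put $r_k=\mathbb E\|\eta_k\|^2+V$. Expand the square in (4), using $\|A\eta-\xi\|^2\le2\|A\eta\|^2+2\|\xi\|^2$ and $2\alpha^2\ell^2=1/(2n)$. This gives
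$$r_k\le\Big(1+\frac1{2n}\Big)r_{k-1}-2\alpha\,\mathbb E\|\eta_{k-1}\|_H^2 .$$
Iterating and using $r_n\ge0$,
$$2\alpha\sum_{i<n}\mathbb E\|\eta_i\|_H^2\le\Big(1+\frac1{2n}\Big)^nr_0\le2r_0 .$$
By convexity, the expected excess risk of $\bar\beta_{n-1}$ is at most $r_0/(2n\alpha)=\ell r_0/\sqrt n$, which is the stated bound. ∎
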